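# Lower and upper bounds for image classification with bias-free convolutional layers under the hierarchical max-pooling model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional neural networks (CNNs) can classify $d\times d$ images at a rate whose exponent does not involve $d$, if the a posteriori probability follows a $p$-smooth hierarchical max-pooling model with $p\ge1$. We ask how good such a result can be for the networks defined by Kohler and Langer. These consist of convolutional layers without bias terms, global max-pooling and a fully connected head. With $n$ observations, a suitable architecture and outputs bounded by one, cross-entropy minimisation attains the rate
$$n^{-\min\{\frac{p}{2p+4},\frac13\}}+\min\{d/\sqrt n,\,1\}$$
up to logarithmic factors. If $p\le4$ or $d\ge n^{1/12}$, no choice of depth, channels and filter sizes improves this worst-case rate by more than a logarithmic factor. The lower bound assumes a head of constant width across its layers and a small absolute minimum size of the network. Neither the polynomial dependence on $d$ nor the saturation at $1/3$ is necessary when convolutional biases are present.

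## 1 Introduction

Convolutional networks are a standard tool for image classification, and they are usually trained with the cross-entropy loss. One explanation of their success is that they exploit the structure of the a posteriori probability and thereby avoid the curse of dimensionality. Under a $p$-smooth hierarchical max-pooling model, Kohler, Krzyżak and Walter (2022) bounded the excess risk of a least squares CNN by a multiple of $\sqrt{\log d}\,(\log n)^2n^{-p/(2p+4)}$. For the cross-entropy loss and without a margin condition, Kohler and Langer (2020) obtained $(\log n)\,n^{-\min\{p/(4p+8),1/8\}}$, with a constant that may depend on the image size. This leaves two questions: must the exponent saturate, and how does the image size enter?

Later work gives better exponents in fixed dimension. For fully connected networks with logistic loss, Zhang, Shi and Zhou (2024) proved a bound under a compositional assumption that corresponds here to $n^{-p/(2p+8)}$. For the hinge loss, optimal rates were derived by Zhang, Shi and Zhou (2025) and, for CNNs and Hölder classes, by Yang, Feng and Zhou (2024). The lower bounds used in these papers concern all estimators, so they cannot reveal limitations of a particular network class.

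The class defined by Kohler and Langer has a special feature: its convolutional layers contain no bias terms. Their proof borrows a representation lemma for networks with biases, so the omission may be unintended. Bias-free layers are, however, also used deliberately, because they commute with changes of brightness (Mohan et al. (2020)). Since the head does have biases, one might expect the difference to be harmless.

In this paper we show that it changes the answer to both questions. We consider empirical risk minimisers with arbitrary depth and filter sizes, at least eight channels per layer, and a head with at least three layers of a common width of at least eight. Up to logarithms, their worst-case excess risk is at least $\min\{d/\sqrt n,1\}$. For $d\ge n^{1/12}$ it is also at least $n^{-1/3}$, however large $p$ is. We then construct an architecture which, with outputs bounded by one, matches our lower bounds whenever $p\le4$ or $d\ge n^{1/12}$.

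The reason is that bias-free layers cannot adapt their computation to the absolute brightness of the image. They must solve the problem for all brightness levels at once and leave the choice among the answers to the head.

## 2 Problem Setting

### 2.1 Image classification

We observe $n$ independent copies of $(X,Y)\in[0,1]^{d\times d}\times\{-1,1\}$. Let $\eta(x)=\mathbf P(Y=1\mid X=x)$ and $f^*=2\eta-1$. We put $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise. The excess misclassification risk of $f$ is
$$\mathcal E(f,f^*)=\mathbf E\big\{|2\eta(X)-1|\cdot\mathbf 1\{\operatorname{sgn}f(X)\ne\operatorname{sgn}f^*(X)\}\big\}.$$
With $\varphi(t)=\log(1+e^{-t})$, we write $\mathcal E^\varphi(f)=\mathbf E\,\varphi(Yf(X))$, and $\mathcal E_n^\varphi(f)$ for its empirical version.

Positive constants $c,c_1,\dots$ and implied constants depend only on the parameters $p,C,l$ introduced next. The value of $c$ may change between occurrences.

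### 2.2 Hierarchical max-pooling model

Write $p=p_0+s$ with $p_0\in\mathbb N_0$ and $0<s\le1$. A function is *$(p,C)$-smooth* if its partial derivatives of order $p_0$ exist and are $s$-Hölder with constant $C$.

**Definition 1.** The hierarchical function of level $0$ is the value of a single pixel. A hierarchical function of level $j\ge1$ acts on a $2^j\times2^j$ block and has the form $g(f_1,\dots,f_4)$. Here $g:\mathbb R^4\to[0,1]$ is $(p,C)$-smooth, and $f_1,\dots,f_4$ are hierarchical functions of level $j-1$ of the four quadrants, starting with the upper left one.

Let $V=\{1,\dots,d-2^l+1\}^2$ and $I=\{0,\dots,2^l-1\}^2$. We say that $\eta$ follows the *hierarchical max-pooling model* if
$$\eta(x)=\max_{v\in V}f_0(x_{v+I})$$
for a hierarchical function $f_0$ of level $l$.

Our nonconstant examples come from the following observation.

**Lemma 1.** *There is an odd increasing function $\chi$ on $[-1,1]$, with $c|t|\le|\chi(t)|\le|t|$, such that*
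$$\eta_w(x)=\tfrac12+\chi\Big(\max_{v\in V}w(x_{v+\{0,1\}^2})\Big)$$
*follows the model for every $(p,1)$-smooth $w:\mathbb R^4\to[-1,1]$.*

Indeed, let $c_0=\min\{C,1\}/2$. Take $g=\frac12+c_0w$ at level one and $g(z)=\frac12+c_0\sin(z_1-\frac12)$ at all higher levels.

### 2.3 Convolutional neural networks

Let $\sigma(t)=\max\{t,0\}$. Convolutional layer $t\in\{1,\dots,L_1\}$ has $k_t$ channels and filter size $M_t\le d$. Starting from $k_0=1$ and $C_{1,0}=x$, it computes
$$C_{s,t}(v)=\sigma\Big(\sum_{s'=1}^{k_{t-1}}\sum_o w_{s',s,t}(o)\,C_{s',t-1}(v+o)\Big),\qquad v\in\{1,\dots,d\}^2 .$$
The offset $o$ runs over $\{1-\lceil M_t/2\rceil,\dots,\lfloor M_t/2\rfloor\}^2$, and channels are padded with zeros on all sides. Global max-pooling gives the feature vector $F(x)=(\max_vC_{s,L_1}(v))_s$, which satisfies
$$F(rx)=rF(x)\qquad(0\le r\le1).\tag{1}$$

The *head* $H$ is a real-valued fully connected ReLU network with biases and $L_2$ hidden layers, each of width $k$. No weights are restricted. For an architecture $\Theta=(L_1,(k_t),(M_t),L_2,k)$, let $\mathcal F_{\Theta,\beta}$ consist of all $H\circ F$ with $\|H\circ F\|_\infty\le\beta$.

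Since a minimum need not exist, we call $\hat f_n\in\mathcal F_{\Theta,\beta}$ an *empirical risk minimiser* (ERM) if
$$\mathcal E_n^\varphi(\hat f_n)\le\inf_{f\in\mathcal F_{\Theta,\beta}}\mathcal E^\varphi_n(f)+n^{-3}.$$

## 3 Main Result

We impose one condition on the distribution and one on the architecture.

**Assumption 1.** We have $p\ge1$, $C>0$, $l\in\mathbb N$ and $d\ge2^{l+1}$, and $\eta$ follows the model of Definition 1. The law of $X$ is arbitrary. We denote the set of these distributions by $\mathcal P$.

**Assumption 2.** We have $k_1,\dots,k_{L_1}\ge8$, $k\ge8$ and $L_2\ge3$.

**Theorem 1.** *Let $\mathcal P$ be as in Assumption 1 and let $n\ge6$.*

**a)** *For every $\Theta$ satisfying Assumption 2, every $\beta\in[1,n]$ and every ERM,*
$$\sup_{\mathcal P}\mathbf E\,\mathcal E(\hat f_n,f^*)\ge\frac{c_1}{(\log n)^{3/2}}\Big(n^{-\frac p{2p+4}}+\min\Big\{\frac{d^2}{\sqrt n},n^{-\frac13}\Big\}+\min\Big\{\frac d{\sqrt n},1\Big\}\Big).$$

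**b)** *There is a $\Theta$ satisfying Assumption 2, with filter sizes at most $3$, such that for $\beta=1$ every ERM obeys*
$$\sup_{\mathcal P}\mathbf E\,\mathcal E(\hat f_n,f^*)\le c_2(\log n)^{c_3}\Big(n^{-\min\{\frac p{2p+4},\frac13\}}+\min\Big\{\frac d{\sqrt n},1\Big\}\Big).$$

*The two bounds agree up to logarithmic factors if $p\le4$ or $d\ge n^{1/12}$.*

**Remark 1.** Part a) does not contradict Theorem 1 a) of Kohler and Langer, whose constant may depend on $d$. Taking $n=d^2$ shows that, for bias-free layers, any such constant that is uniform over $\mathcal P$ grows polynomially in $d$. Up to logarithms, one needs as many observations as there are pixels.

**Remark 2.** Suppose that $\max_vx_v$ is supplied at every position as a second input channel. Then (1) still holds, and so do the proofs of the first two terms in a). In b), block (i) of Theorem 3 below shrinks to $O(1)$ layers. This removes the term $d/\sqrt n$ and replaces $\log n$ by $\log(nd)$. For $d\ge n^{1/12}$ the best rate is then $n^{-\min\{p/(2p+4),1/3\}}$, up to powers of $\log(nd)$. Thus the saturation persists when the dependence on the image size is repaired.

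**Remark 3.** We do not determine the rate when $p>4$ and $d<n^{1/12}$. The middle term in a) uses that the layers of the head have equal width. Part b) is proved for $\beta=1$, whereas Kohler and Langer take $\beta$ of order $\log n$.

**On the proof.** Section 4 shows that a network cannot approximate the Bayes rule if its receptive field or its head is small. Section 5 shows that every ERM overfits if either is large. For b) we build a network that is just large enough in both respects.

## 4 Approximation error

Let $R=\sum_t\lfloor M_t/2\rfloor$, which bounds the radius of the receptive field. Let $U=kL_2$ be the number of hidden neurons in the head, and put $\bar p=\min\{p,2\}$.

**Theorem 2.** *Let $\mathcal P$ be as in Assumption 1.*

**a)** *There is a distribution in $\mathcal P$ under which every network with $R<d/16$ has excess risk at least $c$.*

**b)** *For every integer $1\le m\le d^2/4$ there is a distribution in $\mathcal P$ under which*
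$$\mathcal E(H\circ F,f^*)\ge c\,m^{-\bar p}$$
*for every feature map $F$ satisfying (1), convolutional or not, and every head with $32\,U\log(4em)\le m$.*

Both examples ask only whether some pixel has a grey value near $1/2$. Part b) embeds the index problem of one-way communication complexity (see Kremer, Nisan and Ron (1999)).

For the converse, let $f^\circ$ be $\log(\eta/(1-\eta))$ clipped to $[-1,1]$. The notation $\tilde O$ hides powers of $\log(d/\epsilon)$.

**Theorem 3.** *Let $\mathcal P$ be as in Assumption 1 and let $\epsilon\le1/2$ be a power of two. There is an architecture $\Theta$ satisfying Assumption 2 and consisting of*

- *(i) $O(d)$ layers with $O(1)$ channels and filter size $3$,*
- *(ii) $\tilde O(\epsilon^{-1/p})$ layers with $\tilde O(\epsilon^{-1/p})$ channels and filter size $1$,*
- *(iii) $\tilde O(1)$ layers with $\tilde O(\epsilon^{-1/\bar p})$ channels and filter size $1$,*
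- *(iv) a head of depth $\tilde O(1)$ and width $\tilde O(\epsilon^{-1/\bar p})$,*

*such that $\inf_{f\in\mathcal F_{\Theta,1}}\mathcal E^\varphi(f)-\mathcal E^\varphi(f^\circ)\le c\,\epsilon^2$ for every distribution in $\mathcal P$.*

The construction passes the whole function $r\mapsto\eta(rx/\max_vx_v)$ through the pooling layer. This function has kinks, so sampling it on a grid would require about $1/\epsilon$ channels. Instead we represent it as a maximum of parabolas and discard most of them by the next lemma. The rule is a relative of Dudley's (1974) approximation of convex bodies and its use for coresets by Chan (2006).

**Lemma 2.** *Let $m\in\mathbb N$ and $A>0$. To an index $i$ and a parabola $\pi(r)=\nu+\alpha r-Ar^2$ assign*
$$\text{the key }\ \tau=\frac{\lfloor i+m\alpha/A\rfloor}m\qquad\text{and the score }\ \nu+\alpha\tau-\frac{\alpha^2}{2A}.$$
*If $(i',\pi')$ has the same key as $(i,\pi)$ and at least the same score, then $\pi'\ge\pi-2A/m^2$ on $[i/m,(i+1)/m]$.*

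## 5 Generalisation error

We say that $\mathcal F_{\Theta,\beta}$ *fits* $q$ distinct images if it reproduces every assignment of values in $[-\beta,\beta]$ to them with error at most $n^{-3}$.

**Lemma 3.** *Let $n\ge6$ and $\beta\ge1$. If $\mathcal F_{\Theta,\beta}$ fits $q$ images, then under some distribution with constant $\eta$ every ERM has expected excess risk at least $\frac1{125}\min\{\sqrt{q/n},1\}$.*

The next lemma uses a form of the bit extraction of Bartlett, Maiorov and Meir (1998).

**Lemma 4.** *Let Assumption 2 hold, $n\ge6$ and $\beta\in[1,n]$.*

**a)** *$\mathcal F_{\Theta,\beta}$ fits at least $c\,U^2/\log n$ images.*

**b)** *If $R\ge d/16$, it fits at least $c\,d^2/((1+\log d)^2\log n)$ images.*

For the upper bound, let $S$ be the total number of units, counting all positions. Let $W_t$ be the number of parameters in the first $t$ layers, where pooling, head and output layers are included in the numbering. The following bound is obtained by standard methods.

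**Lemma 5.** *For $\beta=1$ and $n\ge6$, every ERM satisfies*
$$\big(\mathbf E\,\mathcal E(\hat f_n,f^*)\big)^2\le c\Big(\inf_{f\in\mathcal F_{\Theta,1}}\mathcal E^\varphi(f)-\mathcal E^\varphi(f^\circ)+\frac{\log(nS)}n\sum_tW_t\Big).$$

Parameters near the output contribute little to $\sum_tW_t$. This is why the widest layers in Theorem 3 come last.

## A Further proofs

We use three published results.

- **(W)** $K$ polynomials of degree at most $D$ in $W\le K$ variables take at most $2(2eKD/W)^W$ sign vectors. This is Warren's bound as stated in Bartlett et al. (2019). In particular, the number is at most $(4eKD)^W$ for all $K,W\ge1$.
- **(S)** For $k\ge8$, a ReLU network with $2j$ hidden layers of width $k$ can represent any continuous piecewise linear function on $[0,1]$ with at most $j(k-2)\lfloor(k-2)/6\rfloor$ breakpoints (Daubechies et al. (2022), Theorem 3.1).
- **(B)** A list of $m$ items can be sorted by $O(\log^2m)$ layers of $O(m)$ comparators (Batcher (1968)).

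Activations are nonnegative, so unused layers can always copy them.

### A.1 Proofs of Section 3

**Proof of Theorem 1 a).** It suffices to obtain each of the three terms separately.

*Third term.* If $R<d/16$, apply Theorem 2 a). Otherwise Lemmas 3 and 4 b) give the lower bound
$$c\min\Big\{1,\frac{d}{(1+\log d)\sqrt{n\log n}}\Big\}.$$
This suffices because $d/(1+\log d)$ is increasing.

*Second term.* Let $m=\lfloor\min\{d^2/4,n^{1/6}\}\rfloor$. If $32\,U\log(4em)\le m$, Theorem 2 b) gives $c\,m^{-2}\ge c\,n^{-1/3}$. Otherwise $U\ge c\,m/\log n$, and Lemmas 3 and 4 a) give $c\,m\,n^{-1/2}(\log n)^{-3/2}$.

*First term.* This is Assouad's classical argument. Split $[0,1]^4$ into $J^4$ equal cubes with centres $z_i$, where $J=\lceil n^{1/(2p+4)}\rceil$. Fix a smooth $\psi$ with compact support in $(-\frac12,\frac12)^4$ and $0\le\psi\le\psi(0)=1$. For a set $Z$ of indices put
$$w(z)=cJ^{-p}\Big(2\sum_{i\in Z}\psi(J(z-z_i))-1\Big).$$
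This function is $(p,1)$-smooth for small $c\le1/4$.

Let $X$ be uniform on the images whose upper left $2\times2$ block is some $z_i$ and whose other pixels vanish. Every other block contains a zero, so $w$ is minimal there. Hence $\eta_w=\frac12\pm\gamma$ at the $i$th image, according to whether $i\in Z$, with $cJ^{-p}\le\gamma\le J^{-p}/4$.

Changing the membership of one index changes the sample law by a Kullback–Leibler divergence of at most $16n\gamma^2/J^4\le1$. By Pinsker's inequality, any estimator has the wrong sign at each image with probability at least $1/8$, on average over $Z$. For some $Z$ its expected excess risk is therefore at least $\gamma/4$. ∎

**Proof of Theorem 1 b).** We may assume $d\le\sqrt n$. Apply Theorem 3 with $\epsilon\asymp n^{-\min\{p/(2p+4),1/3\}}$. Block (i) has $O(d)$ parameters, block (ii) has $\tilde O(\epsilon^{-3/p})$, and the rest has $\tilde O(\epsilon^{-2/\bar p})$. Hence
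$$\sum_tW_t=\tilde O\big(d^2+\epsilon^{-1/p}(d+\epsilon^{-3/p})+\epsilon^{-2/\bar p}\big)=\tilde O\big(d^2+\epsilon^{-4/p}+\epsilon^{-1}\big)=\tilde O(d^2+n\epsilon^2).$$
Since $S$ is polynomial in $n$, Lemma 5 gives the assertion. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 2.** Let $\delta=1/(4m)$. Let $\psi$ be smooth with support in $(-1,1)$ and $0\le\psi\le\psi(0)=1$. Define
$$w(z)=\begin{cases}c\,\delta^p\big(2\psi((z_1-\frac12)/\delta)-1\big),&p\le2,\\ c\big(\cos(z_1-\frac12)-\cos(\delta/2)\big),&p>2.\end{cases}$$
For small $c$, Lemma 1 applies and yields
$$\begin{aligned}\eta_w(x)&\ge\tfrac12+c\,m^{-\bar p}&&\text{if }x_v=\tfrac12\text{ for some }v\in V,\\ \eta_w(x)&\le\tfrac12-c\,m^{-\bar p}&&\text{if }|x_v-\tfrac12|\ge\delta\text{ for all }v\in V.\end{aligned}\tag{2}$$
Write $e_v$ for the image with a one at $v$ and zeros elsewhere.

**a)** Take $m=1$, $v=(\lfloor d/4\rfloor,\lfloor d/4\rfloor)$ and $v'=2v$. Both positions lie in $V$. Since $2R<\lfloor d/4\rfloor$, the squares of radius $R$ around them are disjoint and contained in the image.

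Without biases, the response to $e_v$ vanishes outside the first square in every layer. The response to $e_{v'}$ is its translate, so $F(e_{v'})=F(e_v)$. No convolutional unit sees both pixels. Therefore, coordinatewise,
$$F(e_v+\tfrac12e_{v'})=\max\{F(e_v),\tfrac12F(e_{v'})\}=F(e_v).$$
Let $X$ be uniform on $e_v$ and $e_v+\frac12e_{v'}$. The network gives both images the same label, and (2) proves the claim.

**b)** Choose distinct $v_1,\dots,v_m\in V$, which is possible because $|V|\ge d^2/4$. For $Z\subseteq\{1,\dots,m\}$ and $1\le i\le m$ set
$$u_Z=\sum_{j\in Z}2^{j/m-1}e_{v_j},\qquad r_i=2^{-i/m}.$$
Let $X=r_iu_Z$, with $i$ and $Z$ independent and uniform. For $j\ne i$ we have $|2^{(j-i)/m-1}-\frac12|\ge(1-2^{-1/m})/2\ge\delta$. By (2), the Bayes label is $+1$ exactly when $i\in Z$, and $|2\eta_w(X)-1|\ge c\,m^{-\bar p}$.

Fix $H$ and $F$. Let $a\in\mathbb R^k$ be the product of the first weight matrix of $H$ with $F(u_Z)$. By (1), the vector $(\operatorname{sgn}H(F(r_iu_Z)))_{i\le m}$ depends on $Z$ only through $a$.

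Once the signs in earlier layers are fixed, the at most $mk$ preactivations of the next layer on these $m$ inputs are affine in $a$. Applying (W) to each hidden layer and to the output, we find at most $(4em)^{k(L_2+1)}\le e^{m/16}$ possible label vectors.

By Hoeffding's inequality, a fixed vector differs from the Bayes labels in at most $m/4$ places with probability at most $e^{-m/8}$ over $Z$. Thus, with probability at least $1-e^{-m/16}\ge\frac12$, the network has more than $m/4$ wrong labels. It therefore disagrees with the Bayes rule with probability at least $1/8$. ∎

**Proof of Lemma 2.** Put $D=\alpha'-\alpha$ and $y=r+\alpha/A-\tau\in[0,2/m]$. The inequality between the scores gives
$$\pi'(r)-\pi(r)\ge D(r-\tau)+\frac{\alpha'^2-\alpha^2}{2A}=Dy+\frac{D^2}{2A}\ge-\frac{Ay^2}2\ge-\frac{2A}{m^2}.\qquad∎$$

**Proof of Theorem 3.** Put $\lambda=\log(d/\epsilon)$. Choose a prime $B\asymp\epsilon^{-1/p}$ with $B\ge2p+4$, and a power of two $m\in[\epsilon^{-1/\bar p},2\epsilon^{-1/\bar p})$.

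*Step 0: Elementary operations.* ReLU networks with biases can perform the following operations.

- The gates $\sigma(a+a'-1)$ and $\sigma(1-a)$ simulate a Boolean circuit, with width and depth proportional to its size and depth. Arithmetic and comparisons on $O(\lambda)$-bit numbers have circuits of size $\tilde O(1)$.
- A real number $y\in[0,1]$ is multiplied by a bit $a$ through $\sigma(y+a-1)$.
- The leading binary digit of $y\in[0,1]$ is extracted by $a=\sigma((y-\frac12)/\kappa+1)-\sigma((y-\frac12)/\kappa)$, with remainder $2y-a$. This is exact unless $y\in(\frac12-\kappa,\frac12)$.

We describe an algorithm composed of these operations, with output clipped to $[-1,1]$. For each fixed image all digit extractions are exact once $\kappa$ is small enough. By dominated convergence it suffices to bound the risk of the exact algorithm.

*Step 1: A substitute for the biases.* Let $\rho=\max_vx_v$. Since $\max\{a,a'\}=a+\sigma(a'-a)$, two layers replace each entry of a channel by its maximum with a neighbour. After $d$ repetitions in each of the four directions, this channel equals $\rho$ everywhere.

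Another $O(1)$ layers of shifts make $x_{v+I}$ available at position $v$. Shifting the constant channel by $(2^l-1,2^l-1)$ gives $\rho\,\mathbf 1\{v\in V\}$. This completes block (i).

From now on we use filters of size one, carry $\rho$ along, and replace each bias $\theta$ by $\theta\rho$. For $\rho>0$ and $u=x/\rho$, we can thus run any network with biases on $(u_{v+I},\mathbf 1\{v\in V\})$ at every position. All its activations are multiplied by $\rho$.

*Step 2: Simultaneous table look-ups.* Consider a table with entries of $O(\lambda)$ bits and addresses $(a_1,\dots,a_4)\in\mathbb Z_B^4$. We construct a random network of width and depth $\tilde O(B)$ that answers a list of at most $B/2$ addresses. Distributing the requests over buckets is an idea familiar from batch codes (Ishai et al. (2004)).

For each triple $(a_1,a_2,a_3)$, concatenate its $B$ entries into the binary expansion of one number in $[0,1)$, called its *word*. Give every listed address a register, initially zero.

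In one *round*, draw $\xi,\zeta\in\mathbb Z_B$ independently and uniformly, and place the triple in bucket $a_1+\xi a_2+\zeta a_3$. The words in a bucket form a $B\times B$ matrix indexed by $(a_2,a_3)$. Process the buckets successively as follows.

1. A circuit of size $\tilde O(B)$ and depth $\tilde O(1)$ finds the first listed address in the bucket, if there is one, and writes its $a_2$ and $a_3$ as unit vectors.
2. One layer, whose weights are the matrix of words, maps the first unit vector to row $a_2$. Multiplying by the bits of the second and summing gives the word.
3. This word overwrites the registers of all listed addresses with the same triple.

Distinct triples share a bucket with probability at most $1/B$. So each address is served in a round with probability at least $1/2$. After $O(\lambda)$ independent rounds, a fixed list is completely served except with probability $\epsilon^2/(4^ld^2)$.

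Finally, extract the $O(B\lambda)$ digits of all registers in parallel, one entry at a time. Each address retains only entry number $a_4$. The total width and depth are $\tilde O(B)$.

*Step 3: Brightness profiles.* For $v\in V$ put $\psi_v(r)=f_0(ru_{v+I})$, and let $\Psi=\max_{v\in V}\psi_v$. Then $\eta(x)=\Psi(\rho)$.

By Taylor's formula, a $(p,C)$-smooth $g:\mathbb R^4\to[0,1]$ has derivatives up to order $p_0$ bounded by $c$. Since $p\ge1$, it is also $c$-Lipschitz. By the chain rule, each $\psi_v$ is $c$-Lipschitz and $(p,c)$-smooth on $[0,1]$, with derivatives up to order $p_0$ bounded by $c$.

Extract $O(\lambda)$ digits of $u_{v+I}$ and evaluate $\psi_v$ at $\lfloor B/2\rfloor$ equidistant points of $[0,1]$, treating the functions $g$ of the hierarchy one after another. For each $g$, use Step 2 to look up its rounded Taylor coefficients at the nearest points of $\{0,1/B,\dots,(B-1)/B\}^4$. Then evaluate the Taylor polynomials, round and clip to $[0,1]$. Each function adds an error $O(B^{-p}+\epsilon)$, so the final errors are $O(\epsilon)$. This is block (ii).

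For a given image, the correct computation involves at most $4^ld^2$ address lists, which do not depend on the random choices. By a union bound and Fubini's theorem, we can fix these choices so that all look-ups succeed outside a set of images of probability at most $\epsilon^2$. That set contributes at most $2\epsilon^2$ to $\mathcal E^\varphi(f)-\mathcal E^\varphi(f^\circ)$, and we disregard it below.

*Step 4: Compression and pooling.* Lagrange interpolation through $\lceil p\rceil$ neighbouring points has fixed bounded coefficients. It gives $O(\lambda)$-bit numbers $y_0,\dots,y_m$ with $|y_i-\psi_v(i/m)|\le c\epsilon$. For $i<m$ put $s_i=m(y_{i+1}-y_i)$, so that $|s_i|\le c$.

Almost everywhere, $|\psi_v'(r)-\psi_v'(r')|\le c|r-r'|^{\bar p-1}$. With $\Delta=r-i/m$, it follows for all $r\in[0,1]$ that
$$|\psi_v(r)-y_i-s_i\Delta|\le c(|\Delta|+1/m)^{\bar p}+c\epsilon(1+m|\Delta|)\le c_4\epsilon(1+m^2\Delta^2),$$
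where $c_4\ge1$. Choose a power of two $A\in[c_4\epsilon m^2,2c_4\epsilon m^2)$ and set $\pi_{v,i}(r)=y_i+s_i\Delta-A\Delta^2$. Then
$$\pi_{v,i}\le\psi_v+c\epsilon\ \text{ on }[0,1],\qquad \pi_{v,i}\ge\psi_v-c\epsilon\ \text{ on }[i/m,(i+1)/m].\tag{3}$$

We have $A\ge1$, and the linear coefficient of $\pi_{v,i}$ is $\alpha=s_i+2Ai/m$. So the keys of Lemma 2 lie in a fixed set of size $O(m)$. Encode $(\text{score},\alpha,\nu)$ exactly as an $O(\lambda)$-bit number in $(0,1)$, with the shifted score in the leading digits. Use code zero if $v\notin V$.

Each position now finds its largest code for every key. To do so, add the pair $(\tau,0)$ for each possible key $\tau$ and sort the pairs (key, code). Flag the last pair of each key, and sort again so that the flagged pairs come first, in key order. By (B), this step has width $\tilde O(m)$ and depth $\tilde O(1)$. Writing the results into one channel per key completes block (iii).

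For each key that occurs, global max-pooling retains a parabola of largest score among all positions. By (3) and Lemma 2, the maximum of the retained parabolas is within $c\epsilon$ of $\Psi$ on all of $[0,1]$.

*Step 5: The head.* The head receives $\rho$ and the retained codes multiplied by $\rho$. Using $\rho$ in place of the biases, it obtains $\rho a$ for every digit $a$ of every code. If $\rho\ge\epsilon$, then $a=\min\{1,\rho a/\epsilon\}$.

Using its own biases, the head also extracts $O(\lambda)$ digits of $\rho$. It evaluates the retained parabolas at this rounded value and takes their maximum $\bar\eta$. If the digits show $\rho<\epsilon$, it instead lets $\bar\eta$ be a stored approximation of $\eta(0)$. All gate values lie in $[0,1]$, so multiplication by a bit performs this switch. In both cases Lipschitz continuity gives $|\bar\eta-\eta(x)|\le c\epsilon$.

Let $\varsigma(t)=1/(1+e^{-t})$. The head outputs $1$ if $\bar\eta$ exceeds a rounded value of $\varsigma(1)$, and $-1$ if it falls below a rounded value of $\varsigma(-1)$. Otherwise it computes $\log(\bar\eta/(1-\bar\eta))$ to accuracy $\epsilon$ from $O(\lambda)$ terms of the power series at $1/2$, and clips the result. The head has width $\tilde O(m)$ and depth $\tilde O(1)$.

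The output $f$ satisfies $|f-f^\circ|\le c\epsilon$, and $f=f^\circ$ wherever $|\eta-\varsigma(f^\circ)|>c\epsilon$. The conditional risk $\Phi(t)=\eta\varphi(t)+(1-\eta)\varphi(-t)$ has $\Phi'=\varsigma-\eta$ and $\Phi''\le1/4$. Hence
$$\Phi(f)-\Phi(f^\circ)\le|\varsigma(f^\circ)-\eta|\,|f-f^\circ|+\tfrac18(f-f^\circ)^2\le c\epsilon^2 .$$
Integration over $X$ finishes the proof. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 3.** We may assume $q\le n$. Let $X$ be uniform on the fitted images, and let $\eta\equiv\frac12+\gamma$ with $\gamma=\sqrt{q/n}/25$.

Suppose that the labels observed at an image $x$ have a strict negative majority. Their total loss, as a function of the value at $x$, is convex, has derivative at least $1/2$ at zero, and has second derivative at most $n/4$. If $\hat f_n(x)>0$, replacing this value by $-1/n$ therefore lowers the empirical risk by at least $3/(8n^2)>2n^{-3}$. The class reproduces the modified values within $n^{-3}$, and $\varphi$ is $1$-Lipschitz. This contradicts the definition of an ERM, so $\hat f_n$ disagrees with the Bayes rule at $x$.

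With fair labels at $x$, a strict negative majority has probability at least $(1-e^{-1})/4>0.158$. Changing the label probability at $x$ to $\frac12+\gamma$ costs a Kullback–Leibler divergence of at most $4n\gamma^2/q$, and hence less than $0.057$ in total variation. So the event has probability at least $0.1$, and the expected excess risk is at least $0.2\gamma$. ∎

**Proof of Lemma 4.** Let $b=\lceil\log_2(2n^4)\rceil$. It suffices to reproduce values in $[0,1]$ within $2^{-b}$, because one layer of the head can clip to $[0,1]$ and rescale to $[-\beta,\beta]$.

Let $T(y)=2\sigma(y)-4\sigma(y-\frac12)$ be the tent map on $[0,1]$. For $J\in\mathbb N$ put $y_j=2^{-(J-j)b}$. For any targets $t_1,\dots,t_J\in[0,1]$ there is an $a\in[0,1]$ with
$$|T^{(J-1)b}(ay_j)-t_j|\le2^{-b}\qquad(j=1,\dots,J).\tag{4}$$
Indeed, $T^{(J-1)b}(ay_j)=T^{(j-1)b}(a)$, and $T^b$ maps each closed dyadic interval of length $2^{-b}$ onto $[0,1]$. So $a$ can be found by backward induction on $j$.

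**a)** We use constant images and let the convolutional part return their grey value. Put $L=\lfloor L_2/3\rfloor$ and $J=\lceil L/b\rceil$. By (S) there is a $Q\ge ck^2L$ such that, for any $a_0,\dots,a_{Q-1}\in[0,1]$, the first $2L$ layers can compute a function $G$ with
$$G\Big(\frac{2i+y}{2Q}\Big)=a_iy\qquad(0\le y\le1,\ 0\le i<Q).$$
Append $T^{(J-1)b}$ and the clipping, which need $(J-1)b+1\le L$ layers. By (4), the class fits the $QJ\ge cU^2/b$ grey values $(2i+y_j)/(2Q)$.

**b)** Arrange the numbers $\lfloor M_t/2\rfloor$ in decreasing order $\mu_1\ge\mu_2\ge\dots$, padded with zeros. Then $\sum_{j\le d}\mu_j\ge\min\{R,d\}\ge d/16$. Hence there is an $L\le d$ such that $\mu=\mu_L$ satisfies
$$L\mu\ge\frac d{16(1+\log d)}.$$
We use $L$ layers whose filters contain the offsets $\{0,\dots,\mu\}^2$. The other layers copy their input, and one channel always carries the image. Put $L'=\lceil L/2\rceil$ and $J=1+\lfloor L/(4b)\rfloor$.

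The images are indexed by $i\le L'$, $j\le J$ and $o\in\{0,\dots,\mu\}^2\setminus\{(0,0),(0,1),(1,0)\}$. At the offsets $(0,0),(0,1),(1,0),o$ from the upper left corner, their values are
$$1,\qquad \frac i{2L},\qquad\frac{i^2}{2L^2},\qquad\frac{y_j}2,$$
and all other pixels vanish. There are at least $L^2\mu^2/(8b)$ such images.

Given numbers $a_{t,o}\in[0,1]$, the expression $\ell_t=a_{t,o}y_j-(t-i)^2$ is, for each $t\le L'$, a linear form in these pixels. Put $\ell_{L'+1}=0$ and $z_0=0$. At the corner, let the first $L'$ chosen layers compute $z_t=\sigma(z_{t-1}+\ell_t-\ell_{t+1})$. Induction gives $z_t=\max_{s\le t+1}\ell_s-\ell_{t+1}$, so $z_{L'}=a_{i,o}y_j$.

The remaining chosen layers apply $T^{(J-1)b}$, with two layers per factor. The corner pixel, which equals one, supplies the bias.

In the last layer used, add $K$ times the image to the preactivation. All pixels other than the corner are at most $1/2$. For large $K$, the pooled maximum is therefore attained at the corner for each of our finitely many images. The head subtracts $K$, and (4) completes the proof. ∎

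**Proof of Lemma 5.** Let $h_f(x,y)=\varphi(yf(x))-\varphi(yf^\circ(x))$, and write $P$ and $P_n$ for expectation and sample mean. On $[-1,1]$ the conditional risk $\Phi$ is minimised at $f^\circ$ and has $\Phi''\ge1/6$. Consequently
$$Ph_f^2\le P(f-f^\circ)^2\le12\,Ph_f .$$
Where $f$ and $f^*$ have different signs, $|f-f^\circ|\ge|f^\circ|\ge|2\eta-1|$. Hence $\mathcal E(f,f^*)^2\le12\,Ph_f$. By the definition of an ERM,
$$\mathbf E\,Ph_{\hat f_n}\le2\inf_fPh_f+2n^{-3}+\mathbf E\sup_f(Ph_f-2P_nh_f).\tag{5}$$

We treat the last term by offset symmetrisation (Liang, Rakhlin and Sridharan (2015)). Put $g_f=2h_f-h_f^2/24$. Since $|h_f|\le2$, we have $|g_f|\le3|h_f|$, and so
$$Ph_f-2P_nh_f\le(P-P_n)g_f-\tfrac1{216}(P+P_n)g_f^2 .$$
With independent random signs $\varepsilon_i$, the last term of (5) is thus at most
$$\frac2n\,\mathbf E\sup_f\sum_{i=1}^n\Big(\varepsilon_ig_f(X_i,Y_i)-\frac{g_f(X_i,Y_i)^2}{216}\Big).$$
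For fixed $f$ and fixed data, the sum $\Sigma$ satisfies $\mathbf E\,e^{\Sigma/108}\le1$. The display is therefore at most $c(1+\log\mathcal N)/n$, where $\mathcal N$ bounds the size of a $1/n$-cover of $\mathcal F_{\Theta,1}$ in the maximum norm on any $n$ images.

To bound $\mathcal N$, refine the parameter space layer by layer, as in Bartlett et al. (2019). Use the signs of the preactivations in ReLU layers, of all differences within a channel at the pooling layer, and of $f(x_i)-j/n$, $|j|\le n$, at the output.

On each cell of the preceding partition, these are at most $3n^2S^2$ polynomials of degree at most $S$ in $W_t$ variables. By (W), the logarithm of the final number of cells is at most $c\log(nS)\sum_tW_t$. Members of $\mathcal F_{\Theta,1}$ in the same cell differ by at most $1/n$ on the sample. This bounds $\log\mathcal N$, and (5) together with Jensen's inequality proves the lemma. ∎
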